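# The limit of both worlds: episodic MDPs with fixed gaps and changing transition are learnable but NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-both-worlds algorithms for episodic Markov Decision Processes have $\widetilde O(\sqrt T)$ regret against adversarial losses, and polylogarithmic regret when a fixed gap function governs the losses. Jin et al. (2021) achieve this in polynomial time with an unknown transition, provided that the transition never changes. We ask what happens when the gap function is fixed and the transition changes in every episode, and show that the obstacle is purely computational. With an integer programming oracle, one algorithm has $\widetilde O(\sqrt T)$ regret whenever *either* the transition *or* the gap function is fixed. In the latter case its regret is polylogarithmic if optimal actions are unique. Our main result is that the oracle cannot be removed: sublinear regret with polynomial factors is achievable in polynomial time if and only if $\mathrm{NP}=\mathrm{RP}$. Hardness holds for i.i.d. tabular MDPs that share a known loss function, a unique optimal policy, and identical gaps of at least $1/2$. Seeing any one of these MDPs would reveal the optimal policy of all of them.

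## 1 Introduction

We study a learner who plays $T$ episodes in a finite-horizon Markov Decision Process (MDP) whose losses and transition are unknown and may both change between episodes. Her performance is measured by regret against the best fixed policy. We want regret and running time that are polynomial in the horizon and in the numbers of states and actions.

For a fixed transition, this problem is well understood. Jin et al. (2021) give an efficient algorithm with $\widetilde O(\sqrt T)$ regret against arbitrary losses and $O(\log^2T)$ regret in a stochastic world. That world does not require identically distributed losses. It is defined by a condition saying that each visit to a pair $(s,a)$ costs a fixed amount of regret, the gap $\Delta(s,a)$. The condition makes equally good sense when the transition changes. Their algorithm, however, estimates the transition, and the extension by Jin et al. (2023) pays linearly for the total change in the transition. So is a fixed transition really needed, or do fixed gaps suffice?

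We answer this question in the *fixed-gap world*, where the MDPs are arbitrary except that they have the same gap function. A fixed transition is unnecessary for learning and necessary for efficient computation.

- **Hardness (Theorem 4.1.1).** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm brings the regret per episode down to $1$. Under the randomized Exponential Time Hypothesis (ETH), this takes time $2^{|S|^{\Omega(1)}}$, where $S$ is the state set.
- **Best of both worlds with an oracle (Theorem 4.1.2).** Given an integer programming oracle, one polynomial-time algorithm has $\widetilde O(\sqrt T)$ regret in both the fixed-transition and the fixed-gap world. In the latter it has polylogarithmic regret when optimal actions are unique.

The hard instances have none of the usual sources of difficulty. The losses are known, the gaps are large, and the number of actions is constant. One policy is optimal in every episode, and value iteration on any single episode's MDP finds it.

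**Techniques.** The reduction is from Label Cover and has three ingredients.

First, the optimal value of a state depends on one bit of a satisfying labeling. The reduction does not know this bit, so the episode must end before the bit affects an observation. The MDP repeatedly asks the learner for a labeling and converts part of the bit into a signed combination of other bits. For a bad labeling, this combination almost cancels.

Second, a tabular MDP cannot remember a labeling, so it tracks one secret coordinate of the combination. This alone would give each MDP a different gap function. We add transitions that restore the same gaps in every MDP. They depend on the solution, but that dependence cancels *exactly* on average over the secret.

Third, converting a bit inflates the values by a constant factor. We convert only a small fraction at a time and record the scale in a random walk with negative drift. The simulation then stays valid for exponentially many episodes.

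For the upper bound, we play a committee of plausible gap functions that changes only $\widetilde O(|S||A|)$ times. We then protect it against adversarial losses by testing the first deviation from it.

**Related work.** For a fixed transition, best-of-both-worlds results include Jin and Luo (2020), Jin et al. (2021), Dann et al. (2023) and Li et al. (2026). The minimax adversarial rate was recently settled by Li and Tsuchiya (2026) and Zhang (2026). With a single state, our fixed-gap world is the stochastically constrained bandit of Wei and Luo (2018) and Zimmert and Seldin (2021).

For unrestricted changing transitions, regret must be exponential in the horizon (Tian et al., 2021; Wang et al., 2026). Positive results limit the total change (Jin et al., 2023) or the number of adversarial steps (Schlisselberg et al., 2026). Abbasi-Yadkori et al. (2013) and Liu et al. (2022) prove computational hardness that persists when the transitions are revealed. There the difficulty is to find a compromise between conflicting MDPs, whereas our MDPs do not conflict.

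The closest hardness result is that of Kane et al. (2022), for linear value functions on exponentially many states. We borrow their plan of simulating an environment without knowing the witness. Their states store a whole assignment, and doing without this memory is our main difficulty. We also use the random relabeling of states from Tian et al. (2021), the sign sketch of Alon et al. (1999), and the idea that private coins empower a small-space verifier (Condon, 1993).

Estimating gaps without modeling values is the idea of A-learning (Murphy, 2003; Robins, 2004). Our count of committees is an eluder argument (Russo and Van Roy, 2013; Jiang et al., 2017). Our tests spend accumulated negative regret, as in Auer and Chiang (2016).

## 2 Preliminaries

The state set $S$ is divided into layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, and $A$ is the action set. Let $d\le |S||A|$ be the number of non-terminal state-action pairs. We assume $T\ge4$ and write $\iota=\ln(2dLT)$.

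Before episode $t$, the environment chooses a transition $P_t$ between consecutive layers and a loss function $\ell_t:S\times A\to[0,1]$. The learner starts at $s_0$, and her actions may depend on the trajectory so far. At the end of the episode, she observes for each visited pair a loss in $[0,1]$ with conditional mean $\ell_t(s,a)$. She never observes $P_t$.

Let $V_t^\pi,Q_t^\pi$ be the value functions of a policy $\pi$ in $(P_t,\ell_t)$, and let $V_t^\star,Q_t^\star$ be the optimal ones. The *gap function* is $\Delta_t(s,a)=Q_t^\star(s,a)-V_t^\star(s)\in[0,L]$. With $\pi_t$ denoting the learner's behavior in episode $t$, the regret is
$$\mathrm{Reg}_T=\max_\pi\ \mathbb E\Big[\sum_{t=1}^T V_t^{\pi_t}(s_0)-V_t^\pi(s_0)\Big].$$

**Fixed-transition world versus fixed-gap world.** In the *fixed-transition world*, $P_t=P$ for all $t$. The losses are arbitrary, chosen in advance, and observed without noise. This is the adversarial world of Jin et al. (2021).

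In the *fixed-gap world*, $\Delta_t=\Delta$ for all $t$, and the MDPs are otherwise arbitrary. We write $\Delta_{\min}$ for the smallest positive gap. This world contains the usual setting with a fixed transition and i.i.d. losses.

**Loss shifting.** Suppose the learner is at state $s$ in episode $t$. Let $y$ be her total observed loss from then on, and let $x\in\{0,1\}^d$ indicate the pairs she visits from then on. Whatever she does, telescoping the Bellman equation gives
$$\mathbb E\big[y-\langle x,\Delta_t\rangle\big]=V_t^\star(s).\tag{1}$$
In the terms of Jin et al. (2021), $\Delta_t-\ell_t$ is a loss-shifting function. The fixed-gap world therefore consists of the sequences that become constant after a shift. In that world, $\mathrm{Reg}_T$ is the expected sum of the gaps of all visited pairs. Their stochastic condition thus holds with equality and with zero corruption.

**Label Cover.** An instance is a bipartite multigraph with $n$ edges, left vertices $1,\dots,U$, and no isolated vertices. It comes with an alphabet $\Sigma$ and a map $\phi_e:\Sigma\to\Sigma$ for each edge. A left labeling $\alpha$ and a right labeling $\beta$ satisfy $e=(u,v)$ if $\phi_e(\alpha_u)=\beta_v$. Let $\mathrm{val}(\alpha)$ be the largest fraction of edges satisfied by $\alpha$ and some $\beta$. It is computable in polynomial time by a plurality vote at each right vertex.

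We use the following theorem (Arora et al., 1998; Raz, 1998). *For every $\varepsilon>0$ there is an alphabet $\Sigma$ and a polynomial-time reduction from 3-SAT to Label Cover over $\Sigma$. It maps satisfiable formulas to instances with $\max_\alpha\mathrm{val}(\alpha)=1$, and all others to instances with $\max_\alpha\mathrm{val}(\alpha)\le\varepsilon$.*

## 3 Warm-up with an Oracle: A Committee of Gap Functions

We first show that the fixed-gap world poses no statistical obstacle. A candidate gap function prescribes a policy without any knowledge of the transition. The initial candidates are
$$\mathcal G_1=\Big\{g\in\{0,\tfrac1T,\tfrac2T,\dots,L\}^d:\ \min_a g(s,a)=0\text{ for all }s\Big\},$$
and $\pi_g(s)$ is the first action with $g(s,a)=0$. Set $K=\lceil3d\iota\rceil$ and $w(m)=4L^2\sqrt{m\iota}$.

> **Algorithm 1 (Committee).** For epochs $k=1,2,\dots$:
>
> 1. If $\mathcal G_k$ is empty, raise an *alarm* and play arbitrarily from then on. Otherwise, for each pair $i=(s,a)$, choose $g_i\in\arg\max_{g\in\mathcal G_k}g(s,a)$. Call a state *settled* if all $\pi_{g_i}$ agree there.
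> 2. In each episode, draw $I_t$ uniformly from the $d$ pairs and follow $\pi_{g_{I_t}}$. We call this the *default play*. The episode is *contested* if it meets an unsettled state. In that case, let $x_t,y_t$ be the visit vector and the loss from the first such state on.
> 3. Over the $m$ contested episodes of this epoch so far, maintain
> $$(z_{ij},b_{ij})=\sum_t\big(\mathbb I\{I_t=i\}-\mathbb I\{I_t=j\}\big)(x_t,y_t).$$
> 4. As soon as $\langle z_{ij},g_j-g_i\rangle>2\sqrt K\,w(m)$ for some $i,j$, end the epoch and set
> $$\mathcal G_{k+1}=\{g\in\mathcal G_k:\ |b_{ij}-\langle z_{ij},g\rangle|\le w(m)\}.$$

The statistic in Step 4 is the regret that members $i$ and $j$ attribute to each other. While all these statistics are small, so is the true regret. When one is large, (1) gives an informative linear constraint from which $V_t^\star$ has cancelled. The proof of the following result is in Appendix A.

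**Theorem 3.1.** *In the fixed-gap world, Algorithm 1 has $\mathrm{Reg}_T=O(L^2d^3\iota^{3/2}\sqrt T)$. If every state has a unique optimal action, it also has $\mathrm{Reg}_T=O(L^4d^7\iota^3/\Delta_{\min})$.*

The only expensive part is Step 1, which solves an integer linear program of polynomial size.

## 4 Main Constructions and Results

We now describe the hard environments, and then the extension of Algorithm 1 to both worlds.

**Literals and sketches.** Fix $\varepsilon=2^{-146}$ and a Label Cover instance in which $(\alpha^\star,\beta^\star)$ satisfies every edge. By replicating all edges, assume that $n$ is a multiple of $128$. Call $\alpha$ *good* if $\mathrm{val}(\alpha)>\varepsilon$, and *bad* otherwise.

A *literal* is a pair $\xi=(v,h)$ of a right vertex and a function $h:\Sigma\to\{\pm1\}$. Its negation is $-\xi=(v,-h)$, and its *truth value* is $\tau(\xi)=h(\beta^\star_v)$. Let $\nu$ be the distribution in which $v$ is the right end of a uniform edge and $h$ is uniform. Let $\nu_{\pm1}$ be $\nu$ conditioned on $\tau=\pm1$, so that $\nu=(\nu_{+1}+\nu_{-1})/2$.

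For a left labeling $\alpha$ and a literal $\zeta=(v,h)$, define
$$\rho(\alpha)=\frac1n\big|\{e=(u,v'):\phi_e(\alpha_u)=\beta^\star_{v'}\}\big|,\qquad \psi_\zeta(\alpha)=\frac1{\deg v}\sum_{e=(u,v)}h(\phi_e(\alpha_u)).$$
The agreement $\rho$ depends on the solution. The sketch $\psi_\zeta$ does not.

**A hard distribution over MDPs.** Let $\delta=1/n$ and $\lambda_j=\frac14(1+\delta/4)^j$. An episode consists of rounds $r=0,1,\dots$. Each round is entered with a visible literal $\xi$ and a visible *level* $j\in\{0,\dots,2n\}$. Round $0$ is entered with a fixed literal and level $0$. The optimal value upon entry will be $\frac12-\lambda_j\tau(\xi)$.

There are also two absorbing *tracks*, $0$ and $1$, with one state per layer. Track $o$ charges loss $o$ in the last non-terminal layer. All losses not specified below are zero.

To sample $P_t$, draw an independent *secret* $\zeta\sim\nu$ for each round, together with the masks described in item 2. A round entered with $(\xi,j)$ proceeds as follows.

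1. *Exposure.* If $r=n^2$ or $j\ge n$, the state is *exposed*. It moves to track $1$ with probability $\frac12-\lambda_j\tau(\xi)$, and to track $0$ otherwise.

2. *Queries.* Otherwise the learner passes through query states $u=1,\dots,U$ and picks an action $\alpha_u\in\Sigma$ at each. She then arrives at a *draw state*, indexed by $u=U+1$.

   Let $n_u$ be the number of edges at left vertices smaller than $u$. Besides $(r,u,\xi,j)$, these states hold two counters $c_1,c_2\in\{0,\dots,n_u\}$ over those edges. The counter $c_1$ counts the edges satisfied by $(\alpha,\beta^\star)$. For the round's secret $\zeta=(v,h)$, the counter $c_2$ counts the edges $e=(u',v)$ with $h(\phi_e(\alpha_{u'}))=1$.

   The name of the state shows each counter only after adding a *mask* modulo $n_u+1$. The masks are uniform and independent across counters, layers and episodes.

3. *Draw.* The draw state charges $2\delta\lambda_j$. It reads $\rho=c_1/n$ and $\psi=\min\{1,2c_2/\deg v-1\}$, which on any trajectory equal $\rho(\alpha)$ and $\psi_\zeta(\alpha)$. It is *calm* if $\psi\le\frac1{100}$ and $\rho\le\varepsilon$. Let $j'=\max\{j-1,0\}$ if it is calm, and $j'=j+128$ otherwise. Writing $z^+=\max\{z,0\}$, the transition is:

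   | branch | probability | destination |
   |---|---|---|
   | reveal | $10\delta\psi^+$ | claim state $(\xi,\xi',j)$ with $\xi'=\zeta$ |
   | mirror | $10\delta\psi^+$ | claim state with $\xi'\sim\nu_{-\tau(\zeta)}$ |
   | correct | $5\delta\rho$ | claim state with $\xi'\sim\nu_{+1}$ |
   | pad | $5\delta(\varepsilon-\rho)^+$ | claim state with $\xi'\sim\nu$ |
   | keep | $(1-\delta)\lambda_j/\lambda_{j'}$ | wait one layer, then enter the next round with $(\xi,j')$ |
   | stop | the rest | a uniformly random track |

   The learner sees the destination but not the branch.

4. *Claim.* The state $(\xi,\xi',j)$ charges $\frac25\lambda_j$ and offers actions $b\in\{\pm1\}$. The next round is entered at level $j$. Its literal is $\xi'$, $-\xi'$ or $b\xi$, with probabilities $\frac{5+b}{10}$, $\frac{1-b}{10}$ and $\frac25$ respectively.

Finally, we *stretch* this basic MDP. Every non-terminal state $s$, with loss $\ell(s)$, is preceded by a chain of $4n^2$ new states that each charge $\ell(s)/2$, and $s$ itself becomes free. This multiplies values and gaps by $2n^2$.

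We take $A=\Sigma$. Where fewer actions were described, the surplus actions copy a described one and cost an extra $1/2$. The same extra cost applies to a label at $u$ that has the same image as an earlier label under every $\phi_e$ at $u$. The result has $|S|=O(n^9)$. Its states and its loss function can be computed without knowing the solution.

**Guards against adversarial losses.** We combine Algorithm 1 with UOB-REPS (Jin et al., 2020), an efficient algorithm for the fixed-transition world. In each epoch, call $(s,a)$ *guarded* unless $s$ is settled and $a$ is the common action there. Let $\Gamma$ be the integer specified in Appendix C, which is polynomial in $L,d,\iota$. Set $B_0=\Gamma^2\lceil\sqrt T\rceil$.

> **Algorithm 2 (Guarded committee).**
>
> 1. With probability $1/2$, give the episode to Algorithm 1. Otherwise draw one of the $d$ pairs $(s,a)$ uniformly and use the default play, without updating Algorithm 1. If $(s,a)$ is guarded and $s$ is reached with all earlier states settled, this is a *visit* of $(s,a)$.
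> 2. In each epoch, the visits of each pair are divided into *stages* with targets $B=B_0,2B_0,4B_0,\dots$. A stage starts with credit $Z=0$ and is divided into *batches* $i=0,1,\dots$ of $2^iB$ visits. Batch $i$ has a fresh copy of UOB-REPS and a probability $p=2^i\Gamma^2/B$.
> 3. At a visit, make a *probe* with probability $p$ by drawing a uniform sign $\sigma$. If $\sigma=+1$, take $a$ and let the copy finish the episode. If $\sigma=-1$, continue the default play. Add $2\sigma y/p$ to $Z$, where $y$ is the loss from $s$ on.
> 4. End the stage if $Z\ge B$. Raise an alarm if $Z\le-B/4$. After any alarm, including one from Algorithm 1, run a fresh UOB-REPS in all remaining episodes.

### 4.1 Main Results

Let $\mathcal H$ be the family of environments constructed above.

**Theorem 4.1.1.** *Every environment in $\mathcal H$ lies in the fixed-gap world. Its transitions are i.i.d., its loss function is fixed and known, and $|A|$ is an absolute constant. Every state has a unique optimal action, and $\Delta_{\min}\ge1/2$.*

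*Suppose that a randomized algorithm achieves $\mathrm{Reg}_T\le T$ on all of $\mathcal H$, for a number of episodes $T=T(|S|)$ of its choice.*

- *If its total running time is $\mathrm{poly}(|S|)$, then $\mathrm{NP}=\mathrm{RP}$.*
- *There is an absolute constant $\gamma>0$ such that, if its total running time is $2^{O(|S|^\gamma)}$, then the randomized ETH fails. That is, 3-SAT on $N$ variables has a bounded-error algorithm running in time $2^{o(N)}$.*

**Theorem 4.1.2.** *Algorithm 2 runs in polynomial time, apart from $O(d^2\iota)$ calls to an integer programming oracle. There is $M=\mathrm{poly}(L,|S|,|A|,\log T)$ such that $\mathrm{Reg}_T\le M\sqrt T$ in both the fixed-transition world and the fixed-gap world. In the fixed-gap world with unique optimal actions, it simultaneously ensures $\mathrm{Reg}_T\le M/\Delta_{\min}$.*

**Corollary 4.1.3.** *The following are equivalent.*

1. *$\mathrm{NP}=\mathrm{RP}$.*
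2. *A randomized polynomial-time algorithm has the regret guarantees of Theorem 4.1.2.*
3. *For some $c>0$, a randomized polynomial-time algorithm has regret $\mathrm{poly}(L,|S|,|A|)\,T^{1-c}$ in the fixed-gap world.*

The separation also applies to state abstraction (Li et al., 2006). Suppose the learner faces one fixed MDP but sees only the class of the current state. If $Q^\star$ is constant on each class, optimistic Q-learning is efficient (Dong et al., 2019). Weakening this assumption from $Q^\star$ to $Q^\star-V^\star$ changes the complexity.

**Corollary 4.1.4.** *Consider a fixed MDP observed through a set $S$ of classes on which the gap function is constant. The bounds of Theorem 3.1 hold. So do both hardness conclusions of Theorem 4.1.1, even when the underlying MDP has $\mathrm{poly}(|S|)$ states.*

We have not optimized the polynomials, and they are much larger than those of Jin et al. (2021). Their polylogarithmic bound also allows varying gaps and corrupted losses under a fixed transition, which ours does not.

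## 5 Analysis Sketch

We outline the proof of Theorem 4.1.1. Complete proofs are in Appendix B for the hardness results and in Appendix C for Algorithm 2.

In any single MDP, the reveal and mirror branches cancel in value, and the pad branch is neutral. The value of a draw state therefore depends on $\rho$ but not on the secret.

**Lemma 5.1 (Fixed gaps).** *The gap function does not depend on the secrets or the masks. In the stretched MDP, each state has exactly one action of gap zero, and all other gaps are at least $1/2$.*

On average over the secret, a different cancellation occurs: the bias of the mirror branch offsets that of the correct branch. We can therefore define a *simulator* that needs only the Label Cover instance.

- It shows uniform values in place of the masked counters.
- At a draw state, it *accepts* if the learner's labeling is good.
- Otherwise it samples $\zeta\sim\nu$ and computes $\psi$. It treats the state as calm if $\psi\le\frac1{100}$, and follows the table. The mirror, correct and pad branches are replaced by one branch of probability $10\delta\psi^++5\delta\varepsilon$ with $\xi'\sim\nu$.
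- At an exposed state, it *gives up*. All remaining transitions do not involve the solution and are copied.

**Lemma 5.2 (Exact simulation).** *Until a good labeling is completed or an exposed state is reached, the learner's observations have the same distribution in the true environment as under the simulator.*

Bad labelings almost always lead to calm draws, so the level drifts down and the episode stops long before exposure.

**Lemma 5.3 (Exposure is rare).** *In each episode, the simulator gives up with probability at most $2e^{-n/2}$.*

**Lemma 5.4 (Low regret produces a witness).** *If $\mathrm{Reg}_T\le T$ in the true environment, the learner completes a good labeling with probability more than $1/2$.*

Together, these lemmas show that a learner with low regret makes the simulator accept satisfiable instances. On instances of value at most $\varepsilon$, it can never accept.

## 6 Conclusions

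The regret of an episode pairs an occupancy measure with a gap function. We have shown that fixing either the transition or the gaps permits $\widetilde O(\sqrt T)$ regret with polynomial factors, and that one algorithm handles both cases. Computationally the two cases differ: the first is solvable in polynomial time and the second is NP-hard. Efficient algorithms for changing transitions therefore need an assumption beyond stability of the optimal policy and its gaps.

Two questions remain open. One is to find natural assumptions that restore efficiency, such as smoothed transitions. The other is to determine the optimal polynomial in Theorem 4.1.2 and the optimal exponent $\gamma$.

## A Analysis of the Committee

Let $g^\star=\lceil T\Delta\rceil/T$, rounded coordinatewise. Then $g^\star\in\mathcal G_1$ and $\Delta\le g^\star\le\Delta+1/T$.

**Lemma A.1.** *In the fixed-gap world, with probability at least $1-T^{-2}$, we have $g^\star\in\mathcal G_k$ for all $k$.*

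*Proof.* Condition on the past, on the current MDP, and on the trajectory up to the first unsettled state. All members have acted alike so far, so $I_t$ is still uniform. By (1), the mean of $y_t-\langle x_t,\Delta\rangle$ is the same for every value of $I_t$. Hence $b_{ij}-\langle z_{ij},\Delta\rangle$ is a martingale in $m$, with increments bounded by $L^2$.

Azuma's inequality bounds its absolute value by $L^2\sqrt{8m\iota}$, except with probability $2e^{-4\iota}$. Take a union bound over the at most $d^2T^2$ choices of $(i,j,k,m)$. Replacing $\Delta$ by $g^\star$ adds at most $mL/T\le L$, and $L^2\sqrt{8m\iota}+L\le w(m)$. ∎

**Lemma A.2.** *In any environment, Algorithm 1 has at most $K$ epochs.*

*Proof.* Suppose that $K$ epochs are completed, so that $K\le T$. For the pair $(i,j)$ that ends epoch $k$, put $v_k=z_{ij}/w(m)$ and $\theta_k=g_j-g_i$. Then
$$\|v_k\|_2^2\le T,\qquad \|\theta_k\|_2^2\le dL^2,\qquad \langle v_k,\theta_k\rangle>2\sqrt K.$$
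Both $g_i$ and $g_j$ satisfy the earlier constraints, so $|\langle v_l,\theta_k\rangle|\le2$ for $l<k$.

Let $H_k=(dL^2)^{-1}I+\sum_{l<k}v_lv_l^\top$. For $k\le K$, we have $\theta_k^\top H_k\theta_k\le1+4(k-1)\le4K$. Cauchy–Schwarz gives $v_k^\top H_k^{-1}v_k>1$, so $\det H_{k+1}>2\det H_k$. Bounding the determinant by the trace,
$$2^K<(1+L^2KT)^d\le e^{2d\iota}.$$
This contradicts $K\ge3d\iota$. ∎

*Proof of Theorem 3.1.* Assume the event of Lemma A.1. Then $\Delta(s,a)\le g_{(s,a)}(s,a)$ for every pair. In particular, the common action at a settled state has gap zero, and $\Delta\le\sum_jg_j$ coordinatewise.

Since $\langle x_t,g_{I_t}\rangle=0$, the gaps collected in an epoch with $m$ contested episodes total
$$\sum_t\langle x_t,\Delta\rangle\le\sum_t\sum_j\langle x_t,g_j\rangle=\sum_{i<j}\langle z_{ij},g_j-g_i\rangle\le\frac{d^2}2\cdot3\sqrt K\,w(m).$$
The last step uses the stopping rule and the fact that one episode adds at most $L^2$ to each statistic.

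Let $N$ be the total number of contested episodes. By Lemma A.2 and Cauchy–Schwarz, the sum of all collected gaps is at most
$$\Lambda_0\sqrt N,\qquad\text{where }\Lambda_0=6d^2L^2K\sqrt\iota.\tag{2}$$
Therefore $\mathrm{Reg}_T\le\Lambda_0\sqrt{\mathbb E N}+L^2/T$, which gives the first bound.

If optimal actions are unique, some member errs at every unsettled state. Thus $\mathrm{Reg}_T\ge\Delta_{\min}\mathbb E N/d$. Substituting and solving for $\mathrm{Reg}_T$ gives $O(d\Lambda_0^2/\Delta_{\min})$. ∎

## B Hardness of the Fixed-gap World

### B.1 Auxiliary Lemmas

**Lemma B.1.1.** *For every $\alpha$ and for $\zeta\sim\nu$,*
$$\rho(\alpha)\le\mathrm{val}(\alpha),\qquad \mathbb E\big[\psi_\zeta(\alpha)^2\big]\le\mathrm{val}(\alpha),\qquad \mathbb E\big[\psi_\zeta(\alpha)^+\,\tau(\zeta)\big]=\rho(\alpha)/2.$$

*Proof.* The first claim is immediate. Let $p_v(b)$ be the fraction of edges $e=(u,v)$ at $v$ with $\phi_e(\alpha_u)=b$, so that $\psi_{(v,h)}=\sum_bp_v(b)h(b)$. The values of $h$ are independent signs. Therefore
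$$\mathbb E_h[\psi^2]=\sum_bp_v(b)^2\le\max_bp_v(b),\qquad \mathbb E_h[\psi\,h(\beta_v^\star)]=p_v(\beta_v^\star).$$
Averaging over $v$ gives $\mathbb E[\psi^2]\le\mathrm{val}(\alpha)$ and $\mathbb E[\psi\tau]=\rho(\alpha)$. Negation preserves $\nu$ and flips both $\psi$ and $\tau$, so $\mathbb E[\psi\tau]=2\mathbb E[\psi^+\tau]$. ∎

**Lemma B.1.2.** *All transitions are well defined. At every draw state, the four claim branches have total probability at most $25\delta$. The keep branch has probability at least $1-33\delta$, and the stop branch has probability at least $\delta/2$.*

*Proof.* Levels never exceed $n+127\le2n$, so $\lambda_j\le e^{1/2}/4<1/2$. The claim branches have total probability $20\delta\psi^++5\delta\max\{\rho,\varepsilon\}\le25\delta$.

At a calm state this total is at most $\delta/4$. The keep probability lies between $1-\delta$ and $(1-\delta)(1+\delta/4)\le1-3\delta/4$.

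At any other draw state, the keep probability is $(1-\delta)(1+\delta/4)^{-128}$. Since $\delta\le1/128$,
$$1-32\delta\le(1+\delta/4)^{-128}\le\frac1{1+32\delta}\le1-25\delta.$$
So the keep probability is at least $1-33\delta$, and the stop probability is at least $\delta-25\delta^2\ge\delta/2$. ∎

### B.2 Proof of Lemma 5.1

Fix all secrets and masks, and first consider the basic MDP. Masking is a bijection in each layer, so we may describe states by their true counters. Write $\tau=\tau(\xi)$, $\tau'=\tau(\xi')$ and $\lambda=\lambda_j$. We prove the following by backward induction, for all states, whether reachable or not:
$$V^\star=\tfrac12-\lambda\tau\quad\text{upon entering a round or waiting},\tag{3}$$
$$V^\star=\tfrac12-\tfrac\lambda5(2+\tau)\tau'\quad\text{at a claim state},\tag{4}$$
$$V^\star=\tfrac12-\lambda\tau+\delta\lambda(2+\tau)\frac{n_u-c_1}{n}\quad\text{at a query or draw state}.\tag{5}$$
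At an exposed state, (3) holds by construction.

**Claim states.** By (3) for the next round,
$$Q^\star(b)=\tfrac12+\tfrac{2\lambda}5-\tfrac\lambda5\big[(2+b)\tau'+2b\tau\big].$$
The action $b=\tau$ gives (4). The other action is worse by $\frac\lambda5(4+2\tau\tau')\ge\frac1{10}$.

**Draw states.** Weight the mean of $\tau'$ in each claim branch by the probability of that branch. The total is
$$10\delta\psi^+\tau(\zeta)-10\delta\psi^+\tau(\zeta)+5\delta\rho+0=5\delta\rho.$$
The stop branch has value $\frac12$. By (3) and (4), the draw state therefore has value
$$2\delta\lambda+\tfrac12-\delta\lambda(2+\tau)\rho-(1-\delta)\lambda\tau=\tfrac12-\lambda\tau+\delta\lambda(2+\tau)(1-\rho).$$
This is (5), since $n_{U+1}=n$.

**Query states.** Let $\mathrm{miss}_u(a)$ be the number of edges $e=(u,v)$ with $\phi_e(a)\ne\beta^\star_v$. Action $a$ increases $n_u-c_1$ by $\mathrm{miss}_u(a)$, and $\mathrm{miss}_u(\alpha_u^\star)=0$. Hence (5) holds, and
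$$\Delta(s,a)=\delta\lambda_j(2+\tau(\xi))\,\frac{\mathrm{miss}_u(a)}{n}.\tag{6}$$
At $u=1$, (5) reduces to (3). This completes the induction.

None of these gaps depends on a counter, a mask or a secret. Every positive gap is at least $1/(4n^2)$, and stretching raises this to $1/2$. Two labels with $\mathrm{miss}_u=0$ have the same images under all $\phi_e$ at $u$. The extra cost of $1/2$ therefore leaves exactly one optimal action at each state. ∎

### B.3 Proof of Lemma 5.2

Each masked counter uses a fresh mask. It is thus uniform given the earlier observations and all the secrets. Later true counters depend only on the earlier true counters, the actions and the secret. Consequently, when the learner reaches a draw state, the secret of that round still has distribution $\nu$ given her observations.

Suppose her labeling $\alpha$ is bad. Then $\rho=\rho(\alpha)\le\varepsilon$, so calmness depends only on $\psi$. For each $\zeta$, the reveal, keep and stop branches have the same probabilities as in the simulator.

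It remains to compare the other three branches. Put $\bar\psi=\mathbb E[\psi_\zeta(\alpha)^+]$. By Lemma B.1.1,
$$\mathbb E\big[\psi^+\,\mathbb I\{\tau(\zeta)=\pm1\}\big]=\bar\psi/2\pm\rho/4.$$
Averaged over $\zeta$, the three branches therefore give the following weights to $\nu_{+1}$ and $\nu_{-1}$:
$$\nu_{+1}:\quad 10\delta\Big(\frac{\bar\psi}2-\frac\rho4\Big)+5\delta\rho+\frac52\delta(\varepsilon-\rho)=5\delta\bar\psi+\frac52\delta\varepsilon,$$
$$\nu_{-1}:\quad 10\delta\Big(\frac{\bar\psi}2+\frac\rho4\Big)+\frac52\delta(\varepsilon-\rho)=5\delta\bar\psi+\frac52\delta\varepsilon.$$
Together they contribute the measure $(10\delta\bar\psi+5\delta\varepsilon)\nu$, exactly as the simulator's replacement branch does. The secret is never used again, and all other unexposed transitions agree. The lemma follows by induction over the observations. ∎

### B.4 Proofs of Lemmas 5.3 and 5.4

*Proof of Lemma 5.3.* Let $\Phi_r=2^j$ if the simulated episode enters round $r$ at level $j$, and let $\Phi_r=0$ if it does not enter that round. The simulation continues only after a bad labeling. By Lemma B.1.1 and Markov's inequality, the draw then fails to be calm with probability at most $10^4\varepsilon\le2^{-132}$.

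Considering in turn a calm keep, a claim, and any other keep,
$$\mathbb E[\Phi_{r+1}\mid\text{past}]\le\Big(\frac{\Phi_r}2+1\Big)+25\delta\,\Phi_r+2^{-132}\,2^{128}\Phi_r\le\frac45\Phi_r+1.$$
Since $\Phi_0=1$, we get $\mathbb E\Phi_r\le5$ for all $r$. So a level of at least $n$ is reached with probability at most $5n^22^{-n}\le e^{-n/2}$. By Lemma B.1.2, round $n^2$ is reached with probability at most $(1-\delta/2)^{n^2}\le e^{-n/2}$. ∎

*Proof of Lemma 5.4.* None of the first $n/128$ rounds can be exposed. By Lemma B.1.2, an episode plays all of them with probability at least $1-33/128>0.74$, whatever the learner does.

By (6), a bad labeling collects gaps of at least $\delta\lambda_0(1-\varepsilon)\ge\delta/8$ in the basic MDP. If all of these rounds are played with bad labelings, the episode thus collects at least $1/1024$. After stretching, it collects at least $2n^2/1024$.

If a good labeling is ever completed with probability at most $1/2$, then
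$$\mathrm{Reg}_T\ge T\,(0.74-0.5)\,\frac{2n^2}{1024}>T.\qquad∎$$

### B.5 Proofs of Theorem 4.1.1 and Corollary 4.1.4

*Proof of Theorem 4.1.1.* The stated properties of $\mathcal H$ follow from the construction and Lemma 5.1.

Given a 3-SAT formula on $N$ variables, build a Label Cover instance with $N\le n\le N^{c_0}$, where $c_0$ is an absolute constant. Run the learner against the simulator, and cut it off if it exceeds its time bound. Declare the formula satisfiable exactly when the simulator accepts. Each simulated step takes polynomial time. The rational probabilities can be sampled with negligible total error.

If the formula is unsatisfiable, no good labeling exists and we never accept. If it is satisfiable, Lemmas 5.2–5.4 show that we accept with probability at least $\frac12-2Te^{-n/2}$, up to the sampling error.

Take $\gamma=1/(10c_0)$. Since $|S|=O(N^{9c_0})$, either time bound in the theorem gives $T\le2^{O(N^{0.9})}$. The acceptance probability is therefore at least $1/4$ for large $N$, and repetition amplifies it. The whole procedure runs in polynomial time in the first case, and in time $2^{O(N^{0.9})}$ in the second. ∎

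*Proof of Corollary 4.1.4.* For the upper bound, condition also on the hidden state in Lemma A.1. The rest of Appendix A is unchanged.

For hardness, drop the masks and hide the counters. Draw the secret just before the first query of each round, and store it in the hidden state until the draw. This defines a single MDP with polynomially many states. The values (3)–(5) do not depend on the secret, so they remain valid, and the gaps are constant on each visible class. The same simulator applies, with no counters shown. ∎

## C Best of Both Worlds with an Oracle

### C.1 Auxiliary Lemmas

We use the main theorem of Jin et al. (2020). For a fixed unknown transition and adaptively chosen losses, UOB-REPS runs in polynomial time with bandit feedback. Over $m$ episodes, with high probability,
$$\sum_tV_t^{\pi_t}(s_0)-\min_\pi\sum_tV_t^\pi(s_0)=\widetilde O\big(L|S|\sqrt{|A|m}\big).$$
A prefix of a run is covered by setting the later losses to zero. So doubling and a union bound give $\Lambda_1=\mathrm{poly}(L,d,\iota)$ such that, with probability $1-T^{-3}$, this regret is at most $\Lambda_1\sqrt m$ for all $m\le T$. The copies for $(s,a)$ run on the MDP that starts at $s$ with its first action forced to be $a$.

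Set $\Lambda=\max\{\Lambda_0,\Lambda_1\}$ and $\Gamma=\lceil c_1\Lambda\iota\rceil$, for a sufficiently large absolute constant $c_1$. If a stage has $N$ visits, every batch $i$ that it starts satisfies
$$2^i\le1+N/B.\tag{7}$$
Since $N\le T$ and $B\ge\Gamma^2\sqrt T$, this ensures $p\le1$. One probe changes $Z$ by at most $2LB/\Gamma^2\le B/16$, so $Z$ always lies in $[-5B/16,\,17B/16]$.

Let $\bar V_t=\frac1d\sum_iV_t^{\pi_{g_i}}$ be the value of the default play. This is also its conditional value at a visit, because $I_t$ is still uniform there. Let $Q_t^{\mathrm c}(s,a)$ be the value of the current copy. In the fixed-transition world, let $\mathring\pi$ be a best deterministic policy in hindsight. Define
$$\mu_t=Q_t^{\mathrm c}(s,a)-\bar V_t(s),\qquad D_t(s,a)=Q_t^{\mathring\pi}(s,a)-\bar V_t(s).$$

**Lemma C.1.1.** *With probability $1-O(T^{-2})$, the following hold at every moment of every stage, with sums taken over the visits of that stage so far. In either world, $|Z-\sum\mu_t|\le B/16$. In the fixed-transition world, also $Z\le\sum D_t(s,a)+B/16$.*

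*Proof.* A batch of $m=2^iB$ visits has $\sqrt{m/p}=B/\Gamma$, $1/p\le B/\Gamma^2$ and $mp\ge\Gamma^2$. At a visit, the increment of $Z$ has mean $\mu_t$, variance $O(L^2/p)$ and range $O(L/p)$. By Freedman's inequality, with probability $1-T^{-3}$, the error over every prefix of the batch is
$$O\big(L\sqrt{m\iota/p}+L\iota/p\big)=O(\Lambda B/\Gamma).$$

For the second claim, the increment has the same conditional mean as
$$D_t(s,a)+\frac2p\,\mathbb I\{\text{probe with }\sigma=+1\}\big(Q_t^{\mathrm c}(s,a)-Q_t^{\mathring\pi}(s,a)\big).$$
Their difference obeys the same Freedman bound. By a Chernoff bound, the copy is called at most $mp$ times, except with probability $T^{-3}$. Its regret guarantee then bounds the sum of the last term by $\frac2p\Lambda\sqrt{mp}=2\Lambda B/\Gamma$.

A stage has $O(\iota)$ batches, so the errors total at most $B/16$ when $c_1$ is large. At most $T$ batches are ever used, and a union bound finishes the proof. ∎

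**Lemma C.1.2.** *The expected excess loss of the probes over the default play is $\mathbb E[\sum_{\mathrm{probes}}\sigma y]$. On the event of Lemma C.1.1, if every stage has $N/B\le R$, then*
$$\sum_{\mathrm{probes}}\sigma y=O\big(Kd\iota\,\Gamma^2(1+R)\big).$$

*Proof.* At a visit, both the excess loss and the contribution to $\sum\sigma y$ have mean $p\mu_t/2$. Within batch $i$, the sum of $\sigma y$ equals $p/2$ times the change in $Z$, so it is at most $pB=2^i\Gamma^2$. By (7), a stage contributes at most $2\Gamma^2(1+N/B)$.

Since $\mu_t\le L$, a stage with $B>2LT$ never reaches its target. So each pair has $O(\iota)$ stages per epoch. There are $d$ pairs and at most $K$ epochs. ∎

We may always take $R=\sqrt T$. All failure events below have total probability $O(T^{-2})$ and contribute $O(L^2)$ to the regret.

### C.2 Proof for the Fixed-transition World

Lemma C.1.2 bounds the cost of the probes. The regret after an alarm is at most $\Lambda\sqrt T$. It remains to bound the regret of the default play before an alarm.

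Fix an epoch and a guarded pair, and let $B$ be the target of its last stage. The earlier stages reached their targets, which sum to $B-B_0$. By Lemma C.1.1, summing over the visits of this epoch gives
$$\sum D_t(s,a)\ge\frac{15}{16}(B-B_0)-\frac38B\ge-B_0.$$

Let $\omega(s)$ be the probability that the default play reaches $s$ with all earlier states settled. It is constant during the epoch, because the transition is fixed. Each episode is a visit of $(s,a)$ with probability $\omega(s)/(2d)$. Azuma's inequality, with a union bound over epochs, pairs and end times, gives
$$\omega(s)\sum_{t\in\text{epoch}}D_t(s,a)\ge-2d\big(B_0+O(L\sqrt{T\iota})\big)=-O(dB_0).\tag{8}$$

Now couple $\mathring\pi$ with the default play until the first state $s$ for which $(s,\mathring\pi(s))$ is guarded. This is a first-deviation argument like that of Jin et al. (2021). If $\mathring\omega(s)$ is the probability that this first state is $s$, then $0\le\mathring\omega(s)\le\omega(s)$ and
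$$\bar V_t(s_0)-V_t^{\mathring\pi}(s_0)=-\sum_s\mathring\omega(s)\,D_t(s,\mathring\pi(s)).$$
By (8), this sums to at most $O(d^2B_0)$ over the epoch. There are at most $K$ epochs, so $\mathrm{Reg}_T\le\mathrm{poly}(L,d,\iota)\sqrt T$.

### C.3 Proof for the Fixed-gap World

Appendix A applies to the episodes given to Algorithm 1. In particular, that algorithm raises no alarm. The expected regret of the default play over all episodes is twice its expected regret over those episodes, so it obeys the bounds of Theorem 3.1.

Let $e_t(s)=\bar V_t(s)-V_t^\star(s)\ge0$. By (1), this is the expected gap collected by the default play from $s$ on. Its product with the probability of reaching $s$ through settled states is therefore at most $e_t(s_0)$. Hence the conditional mean of $e_t(s)$ times the indicator of a visit, summed over all pairs, is at most $e_t(s_0)/2$. The latter is the conditional mean of the gaps collected by Algorithm 1 in episode $t$. By (2) and Azuma's inequality,
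$$\sum_{\text{all visits}}e_t(s)\le\Lambda_0\sqrt T+O(L^2\sqrt{T\iota})\le B_0/16.\tag{9}$$

Whatever the copy does, $\mu_t\ge\Delta(s,a)-e_t(s)$. After $N$ visits of a stage, Lemma C.1.1 and (9) give
$$Z\ge N\Delta(s,a)-B/8.\tag{10}$$
So no alarm is raised. Lemma C.1.2 with $R=\sqrt T$ then proves the $\sqrt T$ bound.

Suppose finally that optimal actions are unique.

- If $s$ is settled, its common action is optimal. A guarded pair then has $\Delta(s,a)\ge\Delta_{\min}$, and (10) gives $N\le2B/\Delta_{\min}$.
- If $s$ is unsettled, then $e_t(s)\ge\Delta_{\min}/d$, and (9) gives $N\le dB/\Delta_{\min}$.

Lemma C.1.2 with $R=2d/\Delta_{\min}$ gives the polylogarithmic bound. The oracle is called $d$ times per epoch, which completes the proof of Theorem 4.1.2. ∎

### C.4 Proof of Corollary 4.1.3

If $\mathrm{NP}=\mathrm{RP}$, the integer programs can be solved in randomized polynomial time with total failure probability $T^{-2}$. So the first statement implies the second. The second clearly implies the third. Given the third, choose $T=\mathrm{poly}(|S|)$ large enough that the regret bound on $\mathcal H$ is at most $T$. Theorem 4.1.1 then gives $\mathrm{NP}=\mathrm{RP}$. ∎
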